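# Tuning the Hastings-Metropolis algorithm on neutron trajectories: a fourth-power law for the mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Bachouch and Lenôtre sample neutron trajectories, conditioned to reach a target, with a Hastings-Metropolis kernel. The kernel displaces every collision point by Gaussian noise of size $\sigma$ and reverses absorption decisions with probability $Q$. We determine how much can be gained by tuning these parameters, in dimensions two and three. Suppose that the source lies at the center of a homogeneous absorbing ball of large radius $L$ that avoids the target, and that the optical depth is mildly regular. Then every tuning needs at least $cL^4$ steps to mix, even from a warm start. For penetration to depth $L$ in a homogeneous medium, the warm-start mixing time has exact order $L^2/\sigma^2+L/Q$ when $\sigma,Q=O(1/L)$. The best order is therefore $\log^4(1/p)$, where $p$ is the penetration probability. In this homogeneous case, the tuning $\sigma=Q=1/L$ also gives an interacting-particle estimator of $p$ whose cost is polynomial in $\log(1/p)$.

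## 1. Introduction

A shielding study asks for the probability $p$ that a neutron crosses a thick absorbing structure. This probability typically decays exponentially with the thickness $L$, and simple Monte Carlo needs about $1/p$ trajectories. The interacting-particle method of [12] avoids this cost, provided that one can draw trajectories conditioned to reach any given level.

Bachoc, Bachouch and Lenôtre [3] proposed to make these draws with a Hastings-Metropolis (HM) algorithm on absorbed trajectories. They proved a convergence theorem without rate for a model case, and obtained good numerical results. They also saw the acceptance rate fall as the level increased, and suggested using smaller perturbations at higher levels [3, Section 5.3]. We ask how fast their sampler can become under the best such tuning.

Existing theory does not answer this question. Splitting methods now have unbiasedness and fluctuation theorems [7, 8]. They also have complexity bounds that take the mixing rate of the kernel as an input [14, 15]. For trans-dimensional chains, Qin [17] bounds the convergence rate when the number of models is finite, and notes that sharp rates are unknown for most practical algorithms.

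For random walk Metropolis in dimension $n$, regular product targets call for steps of size $n^{-1/2}$ [10, 18]. Extensions cover unequal scales [5] and smooth log-concave targets [2]. The closest precedents for our result are Neal, Roberts and Yuen [16], who find steps of size $1/n$ for discontinuous product densities, and the anomalous scalings of [20]. The target studied here differs in three ways: its density is unbounded, its dimension is random, and it is conditioned on an exponentially rare event.

We prove three results.

- **A lower bound for every tuning** (Theorem 3.6). For every shield of depth $L$ in the sense of Definition 2.1, the warm-start mixing time is at least $cL^4$. This covers the dilations of the source-obstacle-detector system of [3]. The usual choice $\sigma=L^{-1/2}$ needs $e^{c\sqrt L}$ steps.
- **A matching upper bound** (Theorem 4.6). For the homogeneous slab, the order $L^4$ is attained exactly when $\sigma\asymp1/L$ and $L^{-3}\lesssim Q\lesssim L^{-1}$.
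- **A guarantee for the estimator** (Theorem 5.2). For the same slab, polynomially many HM steps with $\sigma=Q=1/L$ asymptotically reproduce the law of the ideal estimator.

The exponent four has two causes. The flight density has a singularity $r^{1-d}$, and the shortest of $L$ flights has length about $1/L$, so larger displacements are rejected. Moreover, displacing the points independently deforms the whole path only after $L^2/\sigma^2$ steps, as in the Rouse model of a polymer.

Section 2 recalls the model and the kernel. Section 3 proves the lower bound, Section 4 treats the slab, and Section 5 returns to probability estimation.

## 2. The monokinetic model and the Hastings-Metropolis kernel

### 2.1. Trajectories and shields

Let $d\in\{2,3\}$. Write $B_r$ for the open ball of radius $r$ around the source $x_0=0$, and $s_d$ for the area of the unit sphere. A medium consists of a measurable collision rate $\lambda$, bounded above and away from zero, and an absorption probability $P(\cdot)$. We assume that absorption occurs almost surely.

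A trajectory is the list $x=(x_1,\dots,x_n)$ of collision points up to absorption. We write $n=n(x)$ and $x_{\le m}=(x_1,\dots,x_m)$. Its flights are $\xi_i=x_i-x_{i-1}=r_i\omega_i$, with $|\omega_i|=1$. With the optical depth $\varrho(z,y)=\int_{[z,y]}\lambda$, the density of a trajectory is
$$f(x)=P(x_n)\prod_{i<n}(1-P(x_i))\prod_{i\le n}q(x_{i-1},x_i),\qquad q(z,y)=\frac{\lambda(y)e^{-\varrho(z,y)}}{s_d|y-z|^{d-1}}.$$
Given a target $D\subset\mathbb R^d$, let $E$ be the event that some collision lies in $D$. Let $p>0$ be its probability, and let $\pi=f\mathbf 1_E/p$.

Fix $P\in(0,1)$. We call *water* the material with collision rate $1$ and absorption probability $P$.

**Definition 2.1.** A medium and a target form a *shield of depth $L$* if:

- (H1) $B_L$ is filled with water and does not meet $D$;
- (H2) $|\varrho(z,y)-\varrho(z',y)|\le1$ for all $y$ and all $z,z'\in B_L$ with $|z-z'|\le L^{-2}$.

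The *slab* is the shield with water everywhere and $D=\{z:z\cdot e_1\ge L\}$.

**Remark 2.2.** Dilate the system of [3, Section 4.4], with its source in water, by a large factor. It becomes a shield whose depth $L$ is proportional to that factor. Indeed, moving an endpoint of a segment by $\epsilon$ changes its length inside a disc of radius $l$ by at most $\epsilon+2\sqrt{2l\epsilon+\epsilon^2}$. This is $O(L^{-1/2})$ for $l=O(L)$ and $\epsilon=L^{-2}$, so (H2) holds. The same applies at each intermediate level whose target avoids $B_L$.

### 2.2. Reminder of the perturbation method

Let $\sigma>0$ and $Q\in[0,1]$. From a trajectory $x$ of length $n$, the instrumental kernel $\kappa$ of [3] builds $y$ as follows.

1. For $i=1,\dots,n$, until absorption, set $y_i=x_i+\sigma Z_i$, where the $Z_i$ are independent standard Gaussian vectors.
2. If $x_i$ and $y_i$ are both in water, absorb at $y_i$ with probability $Q$ for $i<n$, and $1-Q$ for $i=n$. The rule used in other materials plays no role below.
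3. If $y$ survives collision $n$, continue it with the physical dynamics.

The HM kernel $\Gamma$ accepts $y$ with probability $\min\{1,\pi(y)\kappa(y,x)/(\pi(x)\kappa(x,y))\}$. It is reversible for $\pi$. Its warm-start mixing time is
$$T_{\rm mix}(\delta)=\inf\{T:\|\nu\Gamma^T-\pi\|_{TV}\le\delta\text{ for every probability }\nu\le2\pi\}.$$

### 2.3. General notation

The constants $c,C>0$ may change from line to line. They depend only on $d$, $P$ and parameters declared fixed, and $L$ is always larger than such a constant. We write $(X_i)$ for the stationary HM chain, and $\phi_\sigma$ for the $\mathcal N(0,\sigma^2I)$ density in any dimension.

In water, a flight has law $q(\xi)d\xi=e^{-r}dr\,d\omega$, where $d\omega$ is the uniform probability on the sphere. For $|\vartheta|<1$, set
$$\mathcal M(\vartheta)=\int\frac{d\omega}{1-\vartheta\cdot\omega},\qquad q_\vartheta(\xi)=\frac{e^{\vartheta\cdot\xi}q(\xi)}{\mathcal M(\vartheta)}.$$
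The function $\log\mathcal M$ is radial and strictly convex. Since $d\le3$, it tends to infinity at the unit sphere. Hence the mean of $q_\vartheta$ is a homeomorphism from the open unit ball onto $\mathbb R^d$.

Define $\theta\in(0,1)$ by $(1-P)\mathcal M(\theta e_1)=1$. Let $\tilde q=q_{\theta e_1}$, and write $ve_1$ for its mean, so that $v>0$.

## 3. A lower bound for every tuning

Throughout this section we consider a shield of depth $L$, and set $R=L/3$.

### 3.1. Two preliminary lemmas

The first lemma is the usual test-function argument.

**Lemma 3.1.** Suppose that $\pi(a\le F\le a+\eta)\le1/10$ for every $a$. Then $T_{\rm mix}(1/4)\ge1/(100\Delta)$, where
$$\Delta=\mathbb E\min\{1,\eta^{-2}(F(X_1)-F(X_0))^2\}.$$

*Proof.* Let $a$ be a median of $F$. Set $h=\min\{1,(F-a)_+/\eta\}$ and $\nu=\pi(\cdot\mid F\le a)\le2\pi$. Then $\pi(h)\ge2/5$, and $h=0$ $\nu$-almost surely.

By reversibility and the inequality $1-z^T\le T(1-z)$ on $[-1,1]$,
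$$(\nu\Gamma^Th)^2\le2\mathbb E(h(X_T)-h(X_0))^2\le2T\Delta.$$
Mixing at time $T$ requires $\nu\Gamma^Th\ge3/20$. ∎

The second is a conditioning estimate in the spirit of [9].

**Lemma 3.2.** Fix $K$. For $|s|\le Km$, let $b_s$ be the law of $m$ independent water flights conditioned on $x_m=s$. Let $\vartheta=\vartheta(s)$ be the tilt with mean $s/m$. For large $m$:

1. $q_\vartheta^{*m}(s)\ge cm^{-d/2}$;
2. under $b_s$, the first $\lceil m/2\rceil$ flights have density at most $C\prod_i q_\vartheta(\xi_i)$;
3. $b_s(\max_i|x_i-is/m|\le m^{2/3})\ge1/2$.

*Proof.* The tilts range over a compact set. On this set the third moments are bounded and the covariances are uniformly nondegenerate. The $q_\vartheta$ are bounded in $L^{4/3}$, so their characteristic functions are bounded in $L^4$. By $L^1$-continuity in $\vartheta$, their moduli are uniformly less than one outside any neighborhood of zero.

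The Fourier proof of the local limit theorem [11, Chapter XV] is therefore uniform in $\vartheta$. It gives (1), and also $\|q_\vartheta^{*j}\|_\infty\le Cj^{-d/2}$ for large $j$.

Tilting does not change $b_s$. The first $j=\lceil m/2\rceil$ flights thus have density
$$\prod_{i\le j}q_\vartheta(\xi_i)\,\frac{q_\vartheta^{*(m-j)}(s-x_j)}{q_\vartheta^{*m}(s)},$$
which gives (2). By exchangeability, the same bound holds for the last $j$ flights. Kolmogorov's maximal inequality, applied to each half, bounds the failure probability in (3) by $Cm^{-1/3}$. ∎

### 3.2. The beginning of a successful trajectory

**Proposition 3.3.** There is $\epsilon=\epsilon(d,P)>0$ such that, with $k=2\lfloor\epsilon L\rfloor$, the event
$$\mathcal G=\{n(x)\ge k,\ |x_i|\le R\text{ for all }i\le k\}$$
satisfies $\pi(\mathcal G^c)\le e^{-cL}$.

*Proof.* Let $w(y)$ be the probability that a particle colliding at $y$ has a collision in $D$, then or later. Set
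$$u(z)=\int q(z,y)w(y)\,dy,\qquad I=\int_{B_{R+2}}u.$$
Then $p=u(0)$, and $w=(1-P)u$ on $B_L$.

We first bound $p$ from below. Take $m=\lceil(R+2)/v\rceil$. Convolutions of radially nonincreasing densities are radially nonincreasing. So, for $z\in B_{R+2}$, Lemma 3.2(1) gives
$$(1-P)^mq^{*m}(z)\ge(1-P)^mq^{*m}(mve_1)=e^{-\theta mv}\tilde q^{*m}(mve_1)\ge cL^{-d/2}e^{-\theta R}.$$
By Lemma 3.2(3), paths that stay in $B_L$ carry at least half of this weight. Hence
$$p\ge cL^{-d/2}e^{-\theta R}I.\tag{1}$$

Now fix $\beta\in(\theta,1)$ and suppose $k\le R$. For $j\le k$, let $\mu_j$ be the sub-probability density of $x_j$ on the event that $x_j$ is the first collision with $|x_j|>R$. A walk of water flights satisfies $\mathbb Ee^{\beta|x_{j-1}|}\le(1-\beta)^{-k}$.

If $R<|y|<R+2$, a path of $j$ flights ending at $y$ has a flight of length at least one. Since $q(\xi)\le e^{-\beta|\xi|}$ for $|\xi|\ge1$,
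$$\mu_j(y)\le q^{*j}(y)\le j\,\mathbb Ee^{-\beta|y-x_{j-1}|}\le ke^{-\beta R}(1-\beta)^{-k}.$$

If $|y|\ge R+2$ and $|x_{j-1}|\le R$, let $z$ be the point where $[x_{j-1},y]$ leaves $\overline B_R$. By (H2), $q(z,y)\le Cq(z',y)$ whenever $|z'-z|\le L^{-2}$. Averaging over such $z'$ gives
$$q(x_{j-1},y)\le e^{-|z-x_{j-1}|}q(z,y)\le CL^{2d}e^{-\beta(R-|x_{j-1}|)}\int_{B_{R+2}}q(z',y)\,dz'.$$

Integrating both bounds against $w$, we obtain
$$p\,\pi(\mathcal G^c)=\sum_{j\le k}\int\mu_jw\le L^Ce^{-\beta R}(1-\beta)^{-k}I.$$
Since $\beta>\theta$, comparison with (1) proves the claim for small $\epsilon$. ∎

From now on, let $j=k/2$ and $U(x)=(x_1,\dots,x_j,x_k)$.

**Proposition 3.4.** There is a function $\gamma\ge0$, supported in $\overline B_R$ and with $\int\gamma\le2$, such that the sub-probability density of $U$ on $\mathcal G$ under $\pi$ is at most
$$\bar\pi(x_1,\dots,x_j,s)=C\gamma(s)\prod_{i\le j}q_{\vartheta(s)}(\xi_i).$$
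Here $q_{\vartheta(s)}$ has mean $s/k$.

*Proof.* Set $\gamma(s)=p^{-1}(1-P)^kq^{*k}(s)u(s)\mathbf 1\{|s|\le R\}$. On paths with $x_1,\dots,x_k\in B_L$ and $|x_k|\le R$, the law of the first $k$ flights is $\gamma(s)ds\,b_s$. Lemma 3.2(3) gives $\int\gamma\le2$, and Lemma 3.2(2) gives the density bound. ∎

### 3.3. The effect of short flights

For a regular density, a shift by $a$ reduces the Hellinger affinity by order $|a|^2$. Here the reduction is linear.

**Lemma 3.5.** For $\vartheta,\vartheta'$ in a fixed compact subset of the open unit ball, and for all $a\in\mathbb R^d$,
$$\int\sqrt{q_\vartheta(\xi)q_{\vartheta'}(\xi+a)}\,d\xi\le1-c\min\{|a|,1\}.$$

*Proof.* Let $b=\min\{|a|,1\}$ and $\eta\le1/2$. The ball $\{|\xi|\le\eta b\}$ has mass at least $c\eta b$ under the first density. Under the second, it has mass at most $C(\eta b)^db^{1-d}=C\eta^db$.

Since $d\ge2$, we may fix $\eta$ so that $C\eta^d\le c\eta/4$. The squared $L^2$ distance between the square roots of the two densities is then at least $c\eta b/4$. ∎

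### 3.4. The lower bound

**Theorem 3.6.** For every shield of sufficiently large depth $L$, every $\sigma>0$ and every $Q\in[0,1]$,
$$T_{\rm mix}(1/4)\ge c\min\Big\{\frac{L^2}{\sigma^2}e^{cL(\sigma+Q)},\ e^{cL}\Big\}\ge c'L^4.$$
The constants depend only on $d$ and $P$.

*Proof.* Let
$$F(x)=L^{-3/2}\sum_{i\le j}x_i\cdot e_1=L^{-3/2}\sum_{i\le j}(j-i+1)\,\xi_i\cdot e_1,$$
with $F=0$ if $n(x)<j$. Under each product law in Proposition 3.4, $F$ has variance at least $c$ and Lyapunov ratio $O(L^{-1/2})$. The Berry-Esseen theorem gives
$$\pi(a\le F\le a+\eta)\le e^{-cL}+C(\eta+L^{-1/2}).$$
So Lemma 3.1 applies with a constant $\eta$.

Consider the event $\mathcal A=\{X_0\ne X_1,\ X_0\in\mathcal G,\ X_1\in\mathcal G\}$. On $\mathcal A$, the density of $(U(X_0),U(X_1))$ at $(z,z')$ is at most
$$(1-Q)^{k-1}\bar\pi(z)\phi_\sigma(z'-z).$$
This density is symmetric by reversibility, so it is also at most
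$$(1-Q)^{k-1}\sqrt{\bar\pi(z)\bar\pi(z')}\,\phi_\sigma(z'-z).$$

Write $z'=z+\sigma Z$, with $Z_0=0$. At fixed $Z$ and $s$, integrate the $j$ flights using Lemma 3.5. Then integrate $s$, using $\int\sqrt{\gamma(s)\gamma(s+\sigma Z_k)}\,ds\le2$. This gives
$$\Delta\le2e^{-cL}+C(1-Q)^{k-1}\,\mathbb E\Big[H\prod_{i\le j}\big(1-c\min\{\sigma|Z_i-Z_{i-1}|,1\}\big)\Big],$$
where $H=\min\{1,\eta^{-2}\sigma^2L^{-3}(\sum_{i\le j}Z_i\cdot e_1)^2\}$.

We have $\|H\|_2\le C\min\{1,\sigma^2/L^2\}$. The factors of the product lie in $[0,1]$, and those with even $i$ are independent. By the Cauchy-Schwarz inequality,
$$\Delta\le2e^{-cL}+C\min\{1,\sigma^2/L^2\}\,e^{-cL(\min\{\sigma,1\}+Q)}.\tag{2}$$
Lemma 3.1 now gives the first inequality. The second follows from $\inf_{a>0}a^{-2}e^{ca}>0$, with $a=L\sigma$. ∎

The quantity $\Delta$ is linear in the kernel, and (2) is $O(L^{-4})$ uniformly. So the bound $cL^4$ also holds if $(\sigma,Q)$ is redrawn at each step from a fixed distribution, independently of the trajectory.

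## 4. The exact mixing time in the slab

In this section all of space is water. Fix $A\ge1$ and assume $0<\sigma,Q\le A/L$. For later use we treat all levels $t\in[0,L]$ together. Write $S_i=x_i\cdot e_1$, and let $p_t$, $\pi=\pi_t$ and $\Gamma=\Gamma_t$ correspond to the event $E_t=\{\max_{i\ge1}S_i\ge t\}$. Set
$$\mathcal T=L^2/\sigma^2+L/Q,\qquad M=\lceil2(L+1)/v\rceil.$$

The plan is to turn a function of a trajectory of random length into a function of $M$ independent flights, and then to apply a product Poincaré inequality.

### 4.1. A change of measure

Under $\tilde{\mathbb P}$, let the flights form an infinite independent sequence with density $\tilde q$. Let $\tau$ and $\tau'$ be the first indices $i\ge1$ with $S_i\ge t$ and $S_i\ge t+1$, respectively. Call $m$ a *record* if $\tau\le m\le\tau'$ and $S_m>\max_{i<m}S_i$.

The tilted walk overshoots the level too far. We correct this by undoing, on the overshoot only, the classical exponential transform of transport codes. Define the trajectory
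$$\Psi_m=\big(x_1,\dots,x_{m-1},\ x_m-\theta(S_m-t-1)_+\omega_m\big).$$
For a record $m<\tau'$, $\Psi_m=x_{\le m}$ is a prefix of $\Psi_{\tau'}$.

**Proposition 4.1.** We have $p_t\asymp e^{-\theta t}$. The law of $\Psi_\tau$ under $\tilde{\mathbb P}$ and the law of $x_{\le\tau}$ under $\pi$ have a density ratio between $c$ and $C$. Moreover, for every $\varphi\ge0$,
$$\tilde{\mathbb E}\sum_{m\text{ record}}\varphi(\Psi_m)\le C\pi(\varphi).\tag{3}$$

*Proof.* Fix $\omega_m$ and $x_{\le m-1}$, with $S_{m-1}<t+1$. The map $r_m\mapsto r'=r_m-\theta(S_m-t-1)_+$ is an increasing bijection of $(0,\infty)$, with derivative in $[1-\theta,1]$. It moves only points deeper than $t+1$, and leaves them deeper than $t+1$. It therefore preserves the events $\{\tau=m\}$ and $\{m\text{ is a record}\}$.

The first $m$ flights have law
$$(1-P)^me^{\theta\min\{S_m,t+1\}}\prod_{i<m}q(\xi_i)d\xi_i\;e^{-r'}dr_m\,d\omega_m.$$
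On either event, the density of $\Psi_m$ is thus comparable to $e^{\theta t}f$.

Under $\pi$, the prefix $x_{\le\tau}$ has density $f/(Pp_t)$ on paths that first reach $t$ at their last point. This law and the law of $\Psi_\tau$ both have mass one. Hence $p_t\asymp e^{-\theta t}$, and the other claims follow. ∎

We measure the presence of short flights by
$$V(x)=\sum_{i\le n(x)}\log(1+\sigma^2/r_i^2),\qquad\bar V=V(x_{\le M}).$$
For a record $m\le M$ we have $r'\ge(1-\theta)r_m$, so $V(\Psi_m)\le\bar V+C$.

Flight lengths have a bounded density under $\tilde q$, and $\int_0^\infty[(1+\sigma^2/r^2)^{1/4}-1]dr=C\sigma$. Hence $\tilde{\mathbb E}e^{\bar V/4}\le(1+C\sigma)^M\le C$. Chernoff's bound gives $\tilde{\mathbb P}(\tau'>M)\le e^{-cL}$. With Proposition 4.1, we obtain for all $s\ge0$
$$\tilde{\mathbb P}(\tau'>M\text{ or }\bar V>s)+\pi\big(\tau>M\text{ or }V(x_{\le\tau})>s\big)\le C(e^{-s/4}+e^{-cL}).\tag{4}$$

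### 4.2. Smoothing by an accepted move

For trajectories $z,y$ of the same length, we use Barker's smooth acceptance function and set
$$\psi(z,y)=\phi_\sigma(y-z)\frac{f(y)}{f(z)+f(y)}\mathbf 1_{E_t}(y),\qquad a(z)=\int\psi(z,y)\,dy.$$

**Lemma 4.2.** Let $x\in E_t$ and $z=x_{\le m}$, where $m\le\min\{n(x),M\}$ and $S_m\ge t$. On trajectories of length $m$,
$$\Gamma(x,dy)\ge cQ\,\psi(z,y)\,dy,$$
and the factor $Q$ can be omitted if $m=n(x)$. Moreover, $a(z)\ge ce^{-CV(z)}$.

*Proof.* If $m=n(x)$, the proposal density is $(1-Q)^m\phi_\sigma(y-z)$ and the HM ratio is $f(y)/f(z)$. If $m<n=n(x)$, then
$$\kappa(x,y)=Q(1-Q)^{m-1}\phi_\sigma(y-z),\qquad\kappa(y,x)=\kappa(x,y)\,P(1-P)^{n-m-1}\prod_{i>m}q(\xi_i),$$
so the ratio is $\frac P{1-P}f(y)/f(z)$. Since $(1-Q)^M\ge c$, the first claim follows.

For the second, let $\zeta_i=Z_i-Z_{i-1}$ and
$$\Lambda=\log\frac{f(z)}{f(z+\sigma Z)}\le\sigma\sum_i|\zeta_i|+(d-1)\sum_i\log\frac{|\xi_i+\sigma\zeta_i|}{r_i}.$$
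If $r_i<\sigma$, the logarithm is at most $\log(1+\sigma|\zeta_i|/r_i)$. The mean of this bound is at most $C\log(1+\sigma^2/r_i^2)$.

If $r_i\ge\sigma$, the logarithm is at most
$$\frac{\sigma\,\xi_i\cdot\zeta_i}{r_i^2}+\frac{\sigma^2|\zeta_i|^2}{2r_i^2}.$$
The linear terms sum to a centered Gaussian of variance at most $4\sum_{r_i\ge\sigma}\sigma^2/r_i^2\le8V(z)$. The quadratic terms have total mean at most $CV(z)$.

Since $m\sigma\le C$, it follows that $\mathbb E\Lambda_+\le C(1+V(z))$. The event $\{Z_m\cdot e_1\ge0\}$ has probability $1/2$ and implies $z+\sigma Z\in E_t$. Jensen's inequality on this event gives $a(z)\ge\frac14\exp(-2\mathbb E\Lambda_+)$. ∎

Let $h$ be a measurable function from $E_t$ to the unit ball of a separable Hilbert space. Vector values will be needed in Section 5. Define
$$\mathcal E_h(x)=\int|h(y)-\Gamma h(x)|^2\,\Gamma(x,dy),\qquad\mathcal D(h)=\pi(\mathcal E_h)=\operatorname{Var}_\pi h-\operatorname{Var}_\pi\Gamma h,$$
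and
$$g(z)=\frac1{a(z)}\int\psi(z,y)h(y)\,dy.$$
Then $|g|\le1$, and $g$ is continuously differentiable wherever all flights are nonzero.

**Proposition 4.3.** For $x$ and $z$ as in Lemma 4.2,
$$|g(z)-\Gamma h(x)|^2\le CQ^{-1}e^{CV(z)}\mathcal E_h(x),\tag{5}$$
$$|\nabla g(z)|^2\le C\sigma^{-2}e^{CV(z)}\mathcal E_h(z).\tag{6}$$
The gradient is taken with respect to the collision points, in Hilbert-Schmidt norm.

*Proof.* Inequality (5) follows from Jensen's inequality and Lemma 4.2.

For (6), we may treat each coordinate of $h$ separately and then sum. In a unit direction $u$,
$$\partial_ug(z)=\frac1{a(z)}\int(h(y)-g(z))\,(\partial_u\log\psi)\,\psi\,dy.$$
By Lemma 4.2,
$$\int(h-g(z))^2\psi\le\int(h-\Gamma h(z))^2\psi\le C\mathcal E_h(z).$$
Also,
$$\int(\partial_u\log\psi)^2\psi\le2\sigma^{-2}+2|\nabla\log f(z)|^2\le2\sigma^{-2}+8\sum_i(1+2/r_i)^2\le C\sigma^{-2}e^{V(z)}.$$
The Cauchy-Schwarz inequality and the lower bound on $a(z)$ give (6). ∎

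### 4.3. A weak Poincaré inequality

The factors $e^{CV}$ are unbounded, but they are products over the flights. They can therefore be absorbed into a product measure.

**Lemma 4.4.** Fix $K\ge0$, and let $\mu$ be the probability on $M$ flights proportional to $e^{-K\bar V}\tilde{\mathbb P}$. Then
$$e^{-K\bar V}\tilde{\mathbb P}\le\mu\le Ce^{-K\bar V}\tilde{\mathbb P}.\tag{7}$$
Every bounded, locally Lipschitz, Hilbert-valued $G$ on $(\mathbb R^d\setminus\{0\})^M$ satisfies $\operatorname{Var}_\mu G\le C\int|\nabla_\xi G|^2d\mu$.

*Proof.* The bounds (7) follow from $\tilde{\mathbb E}\bar V\le C$ and Jensen's inequality. By tensorization, it suffices to prove the variance bound for a scalar function of one flight.

Given $\omega$, the length has density proportional to
$$e^{-(1-\theta\omega\cdot e_1)r}(1+\sigma^2/r^2)^{-K}.$$
This density is log-concave. Uniformly in $\omega$ and $\sigma\le1$, it has bounded variance and lies between $c$ and $C$ on $[1,2]$. The density of $\omega$ also lies between $c$ and $C$.

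A log-concave law on the line has Poincaré constant at most twelve times its variance [6]. With $\bar G(\omega)=\int_1^2G(r\omega)\,dr$, we get
$$\mathbb E[(G-\bar G)^2\mid\omega]\le C\operatorname{Var}(G\mid\omega)\le C\,\mathbb E[(\partial_rG)^2\mid\omega].$$
Finally, the Poincaré inequality on the sphere gives $\operatorname{Var}\bar G\le C\,\mathbb E[|\nabla G|^2;\,1\le r\le2]$. ∎

The next estimate is a weak Poincaré inequality of the kind used in [1, 19], up to an exponentially small error.

**Proposition 4.5.** For every $t\in[0,L]$, every $h$ as above and every $s\ge0$,
$$\operatorname{Var}_\pi h\le Ce^{Cs}\big(\mathcal T\,\mathcal D(h)+e^{-cL}\big)+Ce^{-s/4}.$$

*Proof.* The first-passage index jumps when the flights vary. We remove these jumps by averaging over the levels in $[t,t+1]$. Let $H(b)=\min\{1,(b-t)_+\}$ and
$$\chi_m=H\big(\max_{i\le m}S_i\big)-H\big(\max_{i<m}S_i\big),\qquad G=\sum_{m\le M}\chi_m\,g(\Psi_m),$$
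where the maxima include $S_0=0$. The weights $\chi_m$ are nonnegative and vanish off the records. Their sum is at most one, with equality if $\tau'\le M$.

On the support of $\chi_m$ we have $(S_m-t-1)_+\le r_m$. There the derivative of $\Psi_m$ with respect to the collision points is bounded by $C$, and the flights of $\Psi_m$ are nonzero. Thus $G$ is locally Lipschitz.

Let $K$ be a constant larger than the exponents in (5) and (6), and take $\mu$ from Lemma 4.4. We bound the two parts of $\nabla_\xi G$.

*Derivative of the values.* The linear map from flights to points has norm at most $M$. By convexity and (6),
$$\Big|\sum_m\chi_m\nabla_\xi(g\circ\Psi_m)\Big|^2\le C\frac{L^2}{\sigma^2}e^{K\bar V}\sum_{m\le M,\ m\text{ record}}\mathcal E_h(\Psi_m).$$
By (3) and (7), the $\mu$-integral of this term is at most $CL^2\sigma^{-2}\mathcal D(h)$.

*Derivative of the weights.* Let $m_1<\dots<m_l=\tau'$ be the records. Put $g_j=g(\Psi_{m_j})\mathbf 1\{m_j\le M\}$ and $J=\max_j|g_j-g_l|$. The weights depend only on the first components of the flights. Almost everywhere,
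$$\sum_{m\le M}g(\Psi_m)\frac{\partial\chi_m}{\partial(\xi_i\cdot e_1)}=\sum_{j<l,\ m_j\ge i}(g_j-g_{j+1}).$$
This sum telescopes, so its norm is at most $J$. The second part of the gradient therefore has squared norm at most $MJ^2$.

If $\tau'\le M$, apply (5) to the prefixes $\Psi_{m_j}$ of $\Psi_{\tau'}$. This gives $J^2\le CQ^{-1}e^{K\bar V}\mathcal E_h(\Psi_{\tau'})$. If $\tau'>M$, then $J\le1$. By (3) and (7),
$$\mu(J^2)\le C\big(\mathcal D(h)/Q+e^{-cL}\big).$$
Lemma 4.4 now yields
$$\operatorname{Var}_\mu G+\mu(J^2)\le C\big(\mathcal T\mathcal D(h)+e^{-cL}\big).\tag{8}$$

*Return to $\pi$.* Let $b=\mu(G)$. By Proposition 4.1,
$$\operatorname{Var}_\pi\Gamma h\le2\int|\Gamma h(x)-g(x_{\le\tau})|^2\pi(dx)+C\,\tilde{\mathbb E}|g(\Psi_\tau)-b|^2.$$
Both integrands are at most $4$, so we may discard the two events in (4).

By (5), the rest of the first integral is at most $Ce^{Cs}\mathcal D(h)/Q$. On $\{\tau'\le M,\ \bar V\le s\}$ we have $|g(\Psi_\tau)-G|\le2J$ and $\tilde{\mathbb P}\le e^{Ks}\mu$. The rest of the second integral is thus at most $Ce^{Ks}$ times the left side of (8). Adding $\mathcal D(h)$ completes the proof. ∎

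### 4.4. The optimal tunings

**Theorem 4.6.** Consider the slab, and fix $A\ge1$ and $\delta\in(0,1/4]$. For large $L$ and all $0<\sigma,Q\le A/L$,
$$c\Big(\frac{L^2}{\sigma^2}+\frac LQ\Big)\le T_{\rm mix}(\delta)\le C\Big(\frac{L^2}{\sigma^2}+\frac LQ\Big).$$
Consequently,
$$\inf_{\sigma>0,\ 0\le Q\le1}T_{\rm mix}(\delta)\asymp L^4\asymp\log^4(1/p).$$
A family of tunings achieves $O(L^4)$ if and only if $\sigma\asymp1/L$ and $L^{-3}\lesssim Q\lesssim L^{-1}$.

*Proof.* For the upper bound, let $0\le h\le1$. The sum $\sum_{i<T}\mathcal D(\Gamma^ih)$ telescopes and is at most one. So $\mathcal D(\Gamma^ih)\le1/T$ for some $i<T$. Since $\Gamma$ does not increase variance, Proposition 4.5 gives
$$\operatorname{Var}_\pi\Gamma^Th\le Ce^{Cs}(\mathcal T/T+e^{-cL})+Ce^{-s/4}.$$
Choose $s$ large, and then $T/\mathcal T$ and $L$ large, so that this is at most $\delta^2$. If $\nu\le2\pi$, then $|d\nu/d\pi-1|\le1$. Hence $|\nu\Gamma^Th-\pi(h)|\le\delta$.

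Theorem 3.6 gives the lower bound $cL^2/\sigma^2$ when $\sigma\ge L^{-10}$. For smaller $\sigma$ we remove the exponential error in (2) by a cutoff. With $F$ and $k$ from Section 3, set
$$F^*(x)=\max\{-L,\min\{F(x),L\}\}\,\min\Big\{1,\big(L-\max_{i\le\min(k,n(x))}S_i\big)_+\Big\}.$$
Then $F^*=F$ on $\mathcal G$, so Lemma 3.1 applies to $F^*$. Also, $F^*$ vanishes on successful trajectories of length at most $k$.

An accepted move changes $F^*$ by at most $CL\sigma\max_{i\le k}|Z_i|$. This is clear if both trajectories are longer than $k$. Otherwise, the shorter one reaches depth $L$ at a shared index at most $k$. The cutoff of the other is then at most $\sigma\max_{i\le k}|Z_i|$.

By the Cauchy-Schwarz inequality, the term $2e^{-cL}$ in (2) can thus be replaced by $C\sigma^2e^{-cL}$. So $\Delta\le C\sigma^2/L^2$, as required.

For the lower bound $cL/Q$, take $F=n(x)/\sqrt L$. Under $\tilde{\mathbb P}$, the variable $(\tau-L/v)/\sqrt L$ has a nondegenerate Gaussian limit, by the central limit theorem for first-passage times [13]. Under $\pi$, $n-\tau$ is independent of $\tau$. Proposition 4.1 therefore shows that Lemma 3.1 applies with a constant $\eta$.

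An extension is proposed with probability at most $Q$, and its length is geometric with parameter $P$. By reversibility,
$$\Delta\le CL^{-1}\,\mathbb E\big(n(X_1)-n(X_0)\big)_+^2\le CQ/L.$$
This also shows that the chain does not mix when $Q=0$.

Finally, suppose that an arbitrary family of tunings achieves $O(L^4)$. Theorem 3.6 forces $L\sigma\asymp1$ and $LQ=O(1)$. The remaining claims follow from the two-sided estimate and from $p\asymp e^{-\theta L}$. ∎

## 5. Consequence for small-probability estimation

We stay in the slab and take $\sigma=Q=1/L$ at all levels.

### 5.1. Independence from the starting trajectory

The interacting-particle method keeps the trajectory from which each HM run starts. We therefore need the output to be almost independent of that trajectory, which is stronger than warm-start mixing. We use the entropy-increment method of [4].

**Proposition 5.1.** For every fixed $\alpha>0$ there is $B$ such that, for large $L$, all $t\in[0,L]$ and all $T\ge L^B$,
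$$\beta_t(T):=\int\|\Gamma_t^T(x,\cdot)-\pi_t\|_{TV}\,\pi_t(dx)\le L^{-\alpha}.$$

*Proof.* Write $\Gamma(x,dy)=\gamma(x,y)\pi(dy)+\bar r(x)\delta_x(dy)$, where $\gamma$ is symmetric. Let $W=X_0$ if the first move is accepted, and let $W$ be a fixed extra symbol otherwise. Let $I_i$ be the mutual information of $W$ and $X_i$.

Put $\ell(x)=n(x)+\sum_ir_i$. If $n(y)\le n(x)$, then $\kappa(x,y)\le L^{dn(y)}$. Also $\pi(y)\ge f(y)\ge e^{-C\ell(y)}$ on $E_t$. By symmetry,
$$\log\gamma(x,y)\le C(\ell(x)+\ell(y))\log L.$$
The variable $\ell$ has an exponential moment under $f$, and $\pi\le Ce^{\theta L}f$. Jensen's inequality gives $\pi(\ell)\le CL$.

With respect to the product of its marginals, $(W,X_1)$ has density $\gamma(x,y)/(1-\bar r(x))$ on acceptance. On rejection its density is $\bar r(y)/\pi(\bar r)$. Therefore
$$I_1\le\iint\gamma\log\gamma\,d\pi\,d\pi+2/e\le CL\log L.$$

Let $h_i(y)$ be the square root of the conditional density of $W$ given $X_i=y$, with respect to the law of $W$. It is a unit vector of $L^2$. Relative entropy dominates squared Hellinger distance. The Markov property and reversibility then give, for $i\ge1$,
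$$I_i-I_{i+1}=I(W;X_i\mid X_{i+1})\ge\mathbb E|h_i(X_i)-h_{i+1}(X_{i+1})|^2\ge\mathcal D(h_i).$$
So, for any $T_0$, some $i\le T_0$ has $\mathcal D(h_i)\le CL\log L/T_0$.

The total variation distance between the law of $(W,X_i)$ and the product of its marginals is at most $(2\operatorname{Var}_\pi h_i)^{1/2}$. This distance is nonincreasing in $i$. Apply Proposition 4.5 with $s$ a large multiple of $\log L$. For any fixed $\alpha'$, we find that the distance is at most $L^{-\alpha'}$ for all $i\ge T_0$, where $T_0$ is a suitable power of $L$.

Decomposing according to the first accepted move gives
$$\beta_t(T_0+j)\le jL^{-\alpha'}+\pi(\bar r^{\,j}).$$
By Lemma 4.2, $1-\bar r(x)\ge cL^{-1}e^{-CV(x_{\le\tau})}$ when $\tau\le M$. By (4), the last term above is at most $L^{-\alpha}/2$ when $j$ is a large enough power of $L$. Choose this $j$ first, and then $\alpha'$. Since $\beta_t$ is nonincreasing, the result follows. ∎

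### 5.2. The final algorithm

We use the method of [3] with $\Phi(x)=\max_{i\ge1}S_i$, started at level zero. Sparre Andersen's formula [11, Chapter XII] gives
$$p_0=1-\sum_{n\ge1}P(1-P)^{n-1}\binom{2n}n4^{-n}=\frac1{1+\sqrt P},$$
so $\pi_0$ is easily sampled by rejection.

1. Draw $N$ independent trajectories from $\pi_0$.
2. Let $t$ be the smallest score. If $t>L$, go to step 4.
3. Replace each trajectory of score $t$ by the result of $T$ steps of $\Gamma_t$, started from a uniformly chosen trajectory of larger score. If there is none, report failure. Return to step 2.
4. Output $\hat p=p_0(1-1/N)^m$, where $m$ is the number of executions of step 3.

**Theorem 5.2.** Consider the slab with $\sigma=Q=1/L$. For every fixed $\alpha\ge1$ there is $B$ such that the following holds for large $L$. If $2\le N\le L^\alpha$ and $T\ge L^B$, then the law of $m$ is within total variation distance $1/L$ of the Poisson law with mean $N\log(p_0/p)$.

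In particular, with $N=\lfloor L^2\rfloor$ and $T=\lceil L^B\rceil$, we have $\hat p/p\to1$ in probability. With probability tending to one, the number of proposals is then polynomial in $\log(1/p)$.

*Proof.* Consider the ideal algorithm, which draws each replacement exactly from $\pi_t$. Its number of iterations has the stated Poisson law. Given its levels up to the current level $t$, its survivors form an independent sample from $\pi_t$ [12].

Couple the two algorithms maximally at each replacement, for as long as they agree. The probability that they ever differ is at most
$$N\log(p_0/p)\sup_{t\in[0,L]}\beta_t(T).$$
By Proposition 5.1, applied with $\alpha+3$, this is at most $1/L$.

The ideal estimator is unbiased, with relative variance $(p_0/p)^{1/N}-1$. For $N=\lfloor L^2\rfloor$ this tends to zero, and the number of iterations is $O(L^3)$ with probability tending to one. ∎

## Conclusion

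For the shields of Definition 2.1, no tuning of the collision-point perturbation of [3] mixes in fewer than order $L^4$ steps. In the homogeneous slab this order is attained, and all the tunings that attain it are identified. Going below it requires a different kind of move.

Two questions remain. First, we have not proved a matching upper bound in the presence of an obstacle. Second, the lower bound concerns the conditional sampler, and an estimator might be accurate before its HM runs have mixed. Theorem 5.2 shows that a polynomial run length suffices in the slab, but it does not identify the smallest exponent.
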